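\documentclass[11pt]{article}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Double-Ended Numeral System and the Redundancy of Encoding and Decoding in Both Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An arithmetic code works as a queue, and Asymmetric Numeral Systems (ANS) work as a stack. This paper constructs an entropy code that works as a double-ended queue: a codeword can be decoded, extended and shortened at either end, with $O(\log T)$ bits of memory and $O(\log T)$ bits of total redundancy for $T$ symbols of a known i.i.d.\ source. We then evaluate every combination of encoding and decoding directions for self-delimiting codes processed in one pass with $M$ bits of memory, where $M$ lies between a large multiple of $\log T$ and a small power of $T$. Under a Diophantine condition that almost every source satisfies, the least total redundancy is $O(1)$ for one encoder and one decoder, $\Theta(\log T)$ for one encoder and decoders in both directions, and $\Theta(T/M)$ if encoders in both directions must produce the same codeword.
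\end{abstract}

\section{Introduction}
An arithmetic code \cite{WNC} recovers a data sequence $s^T=s_1s_2\cdots s_T$ in the order in which it was encoded. Duda's ANS \cite{Duda} recovers it in the opposite order. Yamamoto and Iwata \cite{YI} base their account of the ANS on this difference: the two codes fix the digits of a codeword from opposite ends. They bound the average code lengths of several ANS variants, and further bounds are given in \cite{Kos}\cite{AEDS}. Each of these codes has one direction of encoding and one direction of decoding.

It is natural to ask whether this asymmetry is necessary for efficient compression with little memory. The question also has a practical side, since a codeword that can be read from both ends remains useful on both sides of a damaged part. Fix-free codes \cite{TWM}\cite{ABK} have this property. Girod \cite{Girod} obtained it from any prefix code by taking the exclusive OR of two streams, and Giambruno et al.\ \cite{GMNS} extended his method to codes with finite deciphering delay. However, these methods give an integer number of bits to each symbol or block. Applied to blocks that fit in $M$ bits of memory, they guarantee a total redundancy of only $O(T/M)$ bits.

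In this paper, we construct a double-ended numeral system (DENS), which reduces this guarantee from $O(T/\log T)$ to $O(\log T)$ for logarithmic memory. We also prove two converse theorems for arbitrary self-delimiting one-pass codes, under mild arithmetic conditions on the source. Decoding from both ends costs $\Omega(\log T)$ bits, even with memory as large as a small power of $T$. Producing the same codeword from both ends costs $\Omega(T/M)$ bits, so in that case block coding is optimal in order. We do not determine the constant factors.

Section 2 defines the model and states the classification. We treat the DENS in Section 3, codes with two encoders in Section 4, and codes with two decoders in Section 5.

We assume that $s^T$ is generated by an i.i.d.\ source on a finite alphabet $\mathcal S$, $|\mathcal S|\ge2$, with all $p(s)>0$. As in \cite{YI}, $p$ and $T$ are known. We write $\lg=\log_2$, $p_{\max}=\max_sp(s)$, and $\imath(u)=\lg(1/p(u))$ for a string $u$. Entropy and relative entropy are denoted by $H$ and $D$, and $\|x\|$ is the distance from $x$ to the nearest integer. Unless stated otherwise, implied constants depend only on $p$.

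\section{One-pass codes}
\subsection{Encoders and decoders}
A \emph{code} is an injective map $c:\mathcal S^T\to\{0,1\}^*$. Its average code length and its total \emph{redundancy} are
\[
L=\frac1T\,\mathrm E|c(s^T)|,\qquad \rho=T\,(L-H(p)).
\]
A \emph{machine with memory $M$} is a deterministic automaton with at most $2^M$ states and a fixed initial state. Each state either reads the next input letter, writes a specified output letter, or halts. The machine may depend arbitrarily on $p$ and $T$. It maps $x$ to $y$ if it reads exactly $x$, writes $y$, and halts.

A \emph{forward encoder} maps every $s^T$ to $c(s^T)$, and a \emph{forward decoder} maps every $c(s^T)$ to $s^T$. A \emph{backward encoder} and a \emph{backward decoder} do the same, but process both strings from right to left. There are no end markers, so a decoder must find the far end of the codeword by itself. A code with a decoder is therefore self-delimiting, i.e., prefix-free or suffix-free. It satisfies the Kraft inequality, and $\rho\ge0$.

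We call $p$ \emph{Diophantine} if there are $s,s'\in\mathcal S$ and $a_0,\mu>0$ such that
\begin{equation}
\|j\alpha\|\ge a_0j^{-\mu}\quad\text{for all integers }j\ge1,\qquad\text{where }\alpha=\lg\frac{p(s)}{p(s')}.\label{dio}
\end{equation}
Almost every $p$ is Diophantine. By Baker's theorem on linear forms in logarithms \cite[Theorem 3.1]{Baker}, so is every $p$ for which some ratio $p(s)/p(s')$ is rational and not a power of $2$. An example is $p=(3/4,1/4)$.

\begin{theorem}\label{main}
For every Diophantine $p$, there are $C_0,\varepsilon>0$ such that the following holds as $T\to\infty$, uniformly for $C_0\lg T\le M\le T^\varepsilon$. Prescribe a subset of the four machines that contains an encoder and a decoder. The least redundancy of a code having these machines, each with memory $M$, is
\[
\begin{cases}
O(1)&\text{for one encoder and one decoder,}\\
\Theta(\log T)&\text{for one encoder and both decoders,}\\
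\Theta(T/M)&\text{for both encoders and one or both decoders.}
\end{cases}
\]
\end{theorem}

The second line follows from \eqref{logT} and Theorem \ref{twodec}. The lower bound in the third line is Theorem \ref{twoenc}. The other two upper bounds come from known codes, as we now verify.

\subsection{Average code lengths of known codes}
By left--right symmetry, it suffices to consider a forward decoder in the first line. With a forward encoder, we use arithmetic coding with $O(\log T)$-bit registers and a counter for pending bits \cite{WNC}. Rounding costs $O(1/T)$ bits per symbol. Taking a largest dyadic subinterval of the final interval as the codeword costs at most two more bits. The decoder reads a bit only when the previous bits do not determine the next symbol, so it reads exactly the codeword.

With a backward encoder, we use the stream rANS \cite{Duda}\cite{YI} with growing precision. Start from the state $x=n_0^3$ for a large constant $n_0$. In step $i$, put $n=n_0+i$ and take integers $N_s=np(s)+O(1)$ with sum $n$. Push the lowest bit of $x$ while $x\ge2N_sn^2$. Since $(n-1)^3\ge N_sn^2$, this leaves $x\in[N_sn^2,2N_sn^2)$. The rANS step
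\[
x\leftarrow n\lfloor x/N_s\rfloor+\sum_{s'\prec s}N_{s'}+(x\bmod N_s),
\]
where $\prec$ is a fixed order on $\mathcal S$, then gives $x\in[n^3,2n^3)$. It increases $\lg x$ by at most $\lg(n/N_s)+\lg(1+n^{-2})$, whose expectation is $H(p)+O(n^{-2})$. The decoder inverts this step and pops bits while $x<(n-1)^3$. A fixed-length description of the final state takes at most $\lg x+1$ bits. Since $\sum n^{-2}<\infty$, we have $\rho=O(1)$.

For the third line, divide $s^T$ into blocks of at most $\lfloor M/C\rfloor$ symbols, with $C$ a large constant. Any lengths with Kraft sum at most $1/2$ are realized by a fix-free code \cite{ABK}. Use the lengths $\lceil\imath(u)\rceil+1$ in each block. Then all four machines have memory $M$, and $\rho=O(T/M)$.

\begin{remark}
The lower bounds need a restriction on both the memory and the source. With unlimited memory, a single fix-free block gives $\rho<2$. If every $p(s)$ is a power of $2$, Girod's code has all four machines with $M=O(\log T)$ and $\rho=O(1)$.
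\end{remark}

\section{DENS}
The DENS combines three known ideas: arithmetic coding driven by additive lengths \cite{Ris}, a redundant digit that stops carries \cite{Avi}, and the exclusive OR of two streams \cite{Girod}. We place the symbols on a line, so that a stream and its mirror image remain exactly aligned. We then make each digit depend on symbols on only one side of its position.

Let $w$ be the word length, $K=2^w$, and $B=K-1$. Take integers $N_s$ with $N=\sum_sN_s\le K$ and $q(s)=N_s/N\ge6/B$, and define
\begin{equation}
d_s=\sum_{s'\prec s}N_{s'},\qquad \ell_s=\left\lceil K\log_B\frac1{q(s)-3/B}\right\rceil.\label{ell}
\end{equation}
Then $1\le\ell_s\le K$. For integers $0\le\theta<K$, fix integers $A(\theta)$ with
\begin{equation}
B\le A(\theta)\le B^{2-\theta/K}<A(\theta)+2.\label{A}
\end{equation}
They can be tabulated, or obtained by evaluating the exponential to $O(w)$ bits.

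\subsection{Encoding and decoding procedures of DENS}
\noindent\textbf{A. Definition of encoding function}\\
Choose any integer $\Theta_0$, and put $\Theta_t=\Theta_{t-1}+\ell_{s_t}$. Thus $s_t$ occupies the segment $[\Theta_{t-1},\Theta_t]$. Write $\Theta_{t-1}=j_tK+\theta_t$ with $0\le\theta_t<K$. The symbols with $j_t=j$ form \emph{phrase $j$}. For $1\le t\le T$ and all integers $j$, define
\begin{align}
a_t&=\lceil A(\theta_t)d_{s_t}/N\rceil,& U_j&=\sum_{t:\,j_t=j}a_t,\nonumber\\
y_j&=\left\lfloor\frac{U_j+\lfloor U_{j+1}/B\rfloor}B\right\rfloor,& f_j&=U_j+y_{j+1}-By_j.\label{f}
\end{align}
Let $\bar U_j,\bar f_j$ be the same quantities for the reversed sequence $s_T\cdots s_1$ with initial position $-\Theta_T$. We show below that $f_j$ and $\bar f_j$ are $w$-bit words. With $\oplus$ denoting bitwise exclusive OR, put
\[
b_j=f_j\oplus\bar f_{-j},\qquad j_-=\lfloor\Theta_0/K\rfloor-1,\qquad j_+=\lceil\Theta_T/K\rceil+1.
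\]
The codeword is the sequence of $w$-bit words
\begin{equation}
(\Theta_0\bmod K),\ b_{j_-},\ b_{j_-+1},\ \dots,\ b_{j_+},\ (-\Theta_T\bmod K).\label{cw}
\end{equation}
It depends only on $s^T$ and $\Theta_0\bmod K$.

\medskip\noindent\textbf{B. Definition of decoding function}\\
For an integer $0\le x<A(\theta)$, we define $\mathrm{Dec}(\theta,x)=(s,x')$ by
\begin{equation}
d_s\le\frac{Nx}{A(\theta)}<d_s+N_s,\qquad x'=x-\lceil A(\theta)d_s/N\rceil.\label{dec}
\end{equation}

\noindent\textbf{C. Encoding algorithm}
\begin{enumerate}[a.]
\item Choose $\Theta_0$ and write $\Theta_0\bmod K$.
\item For $t=1,\dots,T$, compute $\Theta_t$ and add the contributions of $s_t$ to $U_{j_t}$ and $\bar U_{-\lceil\Theta_t/K\rceil}$. Write the next word $b_j$ as soon as $\Theta_t\ge(j+3)K$.
\item Write the remaining words of \eqref{cw}.
\end{enumerate}

\noindent\textbf{D. Decoding algorithm}
\begin{enumerate}[a.]
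\item Read the first word as $\Theta_0$, and set $x\leftarrow b_{j_-}$.
\item Repeat the following for $t=1,\dots,T$.\\
(i) If $t=1$ or $j_t\ne j_{t-1}$, read $b_{j_t}$ and set $x\leftarrow Bx+(b_{j_t}\oplus\bar f_{-j_t})$.\\
(ii) Set $(s_t,x)\leftarrow\mathrm{Dec}(\theta_t,x)$, compute $\Theta_t$, and update $\bar U_{-\lceil\Theta_t/K\rceil}$.
\item Read the remaining words, whose number is known from $\Theta_T$.
\end{enumerate}
Reversing the order of the words in \eqref{cw} gives a codeword of $s_T\cdots s_1$. Hence the same algorithms encode and decode backward.

We now prove that these algorithms are correct. Let $v_t=\sum_{i\ge t}a_iB^{j_t-j_i}$. We claim that
\begin{equation}
v_t<A(\theta_t)\frac{d_{s_t}+N_{s_t}}N\le B^{2-\theta_t/K}.\label{tail}
\end{equation}
The right inequality follows from \eqref{A}. For the left one we use backward induction, writing $s=s_t$ and $A=A(\theta_t)$. We have $v_t-a_t<B^{2-\theta_t/K}B^{-\ell_s/K}$, trivially for $t=T$ and by the induction hypothesis otherwise. Therefore, from \eqref{ell} and \eqref{A},
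\[
v_t<\frac{Ad_s}N+1+(A+2)\left(q(s)-\frac3B\right)\le A\,\frac{d_s+N_s}N+1+2q(s)-3,
\]
which proves \eqref{tail}.

In particular, $0\le U_j<B^2$. Hence $y_{j+1}-\lfloor U_{j+1}/B\rfloor\in\{0,1\}$. So $f_j$ exceeds a remainder modulo $B$ by $0$ or $1$, and $0\le f_j\le B=2^w-1$.

By \eqref{f}, $f_j$ is a function of $U_j,U_{j+1},U_{j+2}$. Consequently,
\begin{equation}
\begin{split}
&f_j\text{ involves only the symbols with }jK\le\Theta_{t-1}<(j+3)K,\\
&\bar f_{-j}\text{ involves only the symbols with }(j-3)K<\Theta_t\le jK.
\end{split}\label{loc}
\end{equation}
Thus the encoder knows $b_j$ when it writes it, and the decoder knows $\bar f_{-j}$ when it enters phrase $j$. No phrase is skipped, because $\ell_s\le K$.

We have $U_{j_-}=y_{j_-}=\bar f_{-j_-}=0$, so step a of the decoder sets $x=y_{j_1}$. Suppose that $x=y_j$ on entry to phrase $j$. Step (i) gives $x=By_j+f_j=U_j+y_{j+1}$. If the earlier symbols have been decoded correctly, then just before the decoding of $s_t$ in this phrase,
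\[
x=\sum_{i\ge t:\,j_i=j}a_i+y_{j+1}.
\]
Since $0\le y_{j+1}\le U_{j+1}/B+U_{j+2}/B^2$, we have $a_t\le x\le v_t$. By \eqref{tail}, the rule \eqref{dec} returns $s_t$ and subtracts $a_t$. At the end of the phrase $x=y_{j+1}$, which completes the induction.

\subsection{Average code length of DENS}
\begin{theorem}\label{dens}
For the parameters above, the DENS has the following properties, with absolute implied constants.
\begin{enumerate}[(a)]
\item A codeword can be generated in one pass in either direction, and every codeword can be decoded in one pass in either direction. Each pass needs a symbol counter and $O(1)$ registers of $O(w)$ bits. Each symbol needs $O(1)$ arithmetic operations, evaluations of $A$, and look-ups in the frequency table.
\item Given the current $T$, a symbol can be appended or deleted at either end by reading and rewriting $O(1)$ words at that end.
\item For any choice of $\Theta_0$, the average code length satisfies
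\begin{equation}
L<H(p)+D(p\|q)+\frac1{2^w-1}\left(w+2+6\sum_s\frac{p(s)}{q(s)}\right)+\frac{7w}T.\label{L}
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{loc}, the algorithms need only the position modulo $K$, the variable $x<B^2$, and a bounded number of the latest sums $U_j,\bar U_j$. This proves (a).

Let $j^*=\lfloor\Theta_T/K\rfloor$. By \eqref{loc}, appending $s_{T+1}$ affects only the last word and the $b_j$ with $j\ge j^*-2$. These involve only symbols with $\Theta_t>(j^*-5)K$, which the backward decoder recovers from the last $O(1)$ words. The affected words can therefore be recomputed. Deletion is handled in the same way, and the left end is symmetric. This proves (b).

The codeword \eqref{cw} has fewer than $7+\sum_t\ell_{s_t}/K$ words. Let $\lambda_s=-\lg(q(s)-3/B)$. Then $\lambda_s\le\lg B$, and $\lambda_s\le\lg(1/q(s))+6/(Bq(s))$ because $-\lg(1-z)\le2z$ on $[0,1/2]$. Since $w-\lg B<2/B$,
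\[
\frac{w\ell_s}K<\frac{w\lambda_s}{\lg B}+\frac wK<\lg\frac1{q(s)}+\frac{w+2+6/q(s)}B.
\]
Taking expectations gives \eqref{L}.
\end{proof}

Now let $w=\lceil\lg T\rceil$, $N=2^w$, and $N_s=Np(s)+O(1)$. Fixing $\Theta_0=0$ gives a code with a forward encoder and both decoders. Fixing $\Theta_T=0$ gives one with a backward encoder and both decoders. For every $p$, these machines have memory $O(\log T)$, and \eqref{L} gives
\begin{equation}
\rho\le8\lg T+O(1).\label{logT}
\end{equation}

\begin{remark}
The proof of correctness never compares the frequencies used at different times. Hence the frequency table may vary with $t$, provided that the tables are known at both ends.
\end{remark}

\begin{remark}
Suppose that the words $b_i,\dots,b_j$ are erased, where $j_-<i\le j<j_+$. The forward decoder recovers all $s_t$ with $\Theta_{t-1}<iK$, and the backward decoder recovers all $s_t$ with $\Theta_t>jK$. Only the symbols lying within $[iK,jK]$ are lost. If $i=j$, nothing is lost.
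\end{remark}

\section{Codes with two encoders}
In the DENS, each encoder chooses the position of the end at which it starts. The two encoders therefore usually produce different codewords. We show that such freedom is indispensable.

\begin{theorem}\label{twoenc}
Assume that some ratio $p(s)/p(s')$ is not an integer power of $2$. There is $\gamma>0$, depending only on $p$, with the following property. If $T\ge2$ and a code satisfying the Kraft inequality has both encoders with memory $M\ge\lg T$, then $\rho\ge\gamma T/M$.
\end{theorem}

\subsection{Additivity of the code length}
Fix $0<a<b<T$. We say that $u\in\mathcal S^{b-a}$ \emph{splits} if $|c(xuy)|$, for $x\in\mathcal S^a$ and $y\in\mathcal S^{T-b}$, is the sum of a function of $x$ and a function of $y$.

\begin{lemma}\label{split}
All but at most $2^{20M}$ strings $u$ split.
\end{lemma}
\begin{proof}
As in the theory of transducers \cite{BCPS}, we compare outputs in the free group generated by the letters $0$ and $1$. We extend the length $|\cdot|$ to a homomorphism from this group to $\mathbb Z$, so that inverse letters count as $-1$.

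Let $X(x)$ be the prefix written by the forward encoder when it has just read $x$. Let $Y(y)$ be the suffix written by the backward encoder when it has just read $y$. For a fixed cut $s^T=xy$, consider
\[
\Omega(x,y)=X(x)^{-1}c(xy)Y(y)^{-1}.
\]
The string $X(x)^{-1}c(xy)$ depends on $x$ only through the forward state. Similarly, $c(xy)Y(y)^{-1}$ depends on $y$ only through the backward state. Changing $x$ and $y$ one at a time, we see that $\Omega$ is a function of the two states. It takes at most $2^{2M}$ values at each cut.

If $u$ does not split, there are $x_1,x_2,y_1,y_2$ with
\begin{equation}
|c(x_1uy_1)|-|c(x_2uy_1)|+|c(x_2uy_2)|-|c(x_1uy_2)|\ne0.\label{mixed}
\end{equation}
Write $X(x_iu)=X(x_i)\phi_i$ and $Y(uy_j)=\psi_jY(y_j)$. Put $P_{ij}=\Omega(x_i,uy_j)$ and $Q_{ij}=\Omega(x_iu,y_j)$. The two expressions for $c(x_iuy_j)$ give $\phi_iQ_{ij}=P_{ij}\psi_j$. Eliminating $\phi_2,\psi_1,\psi_2$, we obtain
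\begin{equation}
P\phi_1=\phi_1Q,\qquad P=P_{11}P_{21}^{-1}P_{22}P_{12}^{-1},\quad Q=Q_{11}Q_{21}^{-1}Q_{22}Q_{12}^{-1}.\label{conj}
\end{equation}
The left side of \eqref{mixed} equals $|P|$, so $|P|\ne0$.

In a free group, the centralizer of a nonidentity element is cyclic. Since $|P|\ne0$, the map $|\cdot|$ is injective on the centralizer of $P$. Two solutions $\phi_1$ of \eqref{conj} differ by an element of this centralizer. Hence $\phi_1$ is determined by $(P,Q,|\phi_1|)$.

There are at most $2^{16M}$ pairs $(P,Q)$. An encoder writes fewer than $2^M$ bits between consecutive reads, since otherwise it would loop forever. Thus $0\le|\phi_1|<T2^M\le2^{2M}$. Finally, $u$ is determined by $\phi_1$ and the forward states before and after $u$. Indeed, another string with the same data could replace $u$ without changing the codeword. The number of strings that do not split is therefore at most $2^{16M+2M+2M}$.
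\end{proof}

\subsection{Average code length with two encoders}
We prove Theorem \ref{twoenc}. Let $G=\lceil22M/\lg(1/p_{\max})\rceil$. Call the symbols at positions $1,G+2,2G+3,\dots$ \emph{free}. Their number is $J\ge T/(G+1)$. Let $R$ consist of all the other symbols. By Lemma \ref{split}, with probability at least $1-T2^{20M}p_{\max}^G\ge1/2$, every string of $G$ symbols between consecutive free symbols splits.

For such an $R$, all mixed differences of $|c|$ in two distinct free symbols vanish. Hence $|c|$ is a constant plus a sum of integer-valued functions $l_1,\dots,l_J$, one for each free symbol. Let $q_i$ be the distribution proportional to $2^{-l_i(s)}$, and let $Z=|c(s^T)|-\imath(s^T)$. By independence of the free symbols,
\begin{equation}
\mathrm E[Z\mid R]+\lg\mathrm E[2^{-Z}\mid R]=\sum_{i=1}^JD(p\|q_i).\label{gap}
\end{equation}
All ratios $q_i(s)/q_i(s')$ are integer powers of $2$, and such distributions cannot converge to $p$. Therefore $D(p\|q_i)\ge\gamma_1$ for some $\gamma_1>0$ depending only on $p$.

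For every other $R$, the left side of \eqref{gap} is nonnegative by Jensen's inequality. Averaging over $R$, and using Jensen's inequality again, we obtain
\[
\rho\ge\frac{J\gamma_1}2-\lg\mathrm E\,2^{-Z}\ge\frac{\gamma_1T}{2(G+1)},
\]
because $\mathrm E\,2^{-Z}$ is the Kraft sum. This proves the theorem.\qed

\section{Codes with two decoders}
In this section, the encoder is unrestricted.

\begin{theorem}\label{twodec}
For every Diophantine $p$, there are $\gamma,C>0$ with the following property. If $T\ge4$ and a code has both decoders with memory $M\ge\lg T$, then
\[
\rho\ge\gamma\lg T-C\lg M.
\]
\end{theorem}

We first find positions in the codeword that both decoders can recognize. These integer positions follow the random walk $\imath(s^t)$ closely, while their past and future increments share at most $2\rho+O(\log M)$ bits of information. We then show that following this walk requires logarithmically many shared bits.

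\subsection{Positions common to both decoders}
We may assume $\rho\le\lg T$. We may also assume that $T/M$ exceeds a large constant, since otherwise the theorem follows from $\rho\ge0$.

Let $\kappa$ denote prefix Kolmogorov complexity relative to an oracle containing $p,T,M$ and the two decoders. We use the following standard facts \cite{LV}, whose constants do not depend on the oracle. First, $\sum_x2^{-\kappa(x)}\le1$. Second, up to terms logarithmic in the lengths of the strings,
\[
\kappa(v)\le|v|,\qquad \kappa(u)\le\imath(u),\qquad \kappa(x,y)=\kappa(x)+\kappa(y\mid x)
\]
for binary strings $v$ and source strings $u$. All such logarithmic terms below are $O(M)$.

Write $c=c(s^T)$ and $Z=|c|-\imath(s^T)$. The Kraft inequality gives $\mathrm E\max\{-Z,0\}\le\mathrm E\,2^{-Z}\le1$. Hence $\mathrm E\max\{Z,0\}\le\rho+1\le2M$. The event
\[
\mathcal G=\{\kappa(s^T)\ge\imath(s^T)-M,\ \ Z\le8M\}
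\]
thus has probability at least $1-2^{-M}-1/4\ge1/2$. \emph{In the rest of this subsection, we condition on $\mathcal G$.} This multiplies probabilities by at most $2$, so
\begin{equation}
\mathrm E|c|-H(c)\le\mathrm EZ+1\le2\rho+3.\label{cond}
\end{equation}

Fix either decoder. For $0<t<T$, stop it just after it has written all the symbols on its starting side of the cut between $s_t$ and $s_{t+1}$. Let $k_t$ be the boundary between the read and unread bits, counted from the left end of $c$. Put $k_0=0$ and $k_T=|c|$. For $a\le b$, let $s_{(a,b]}=s_{a+1}\cdots s_b$, and let $c_{(a,b]}$ consist of the bits $k_a+1,\dots,k_b$ of $c$. Since the decoder can be restarted from its state,
\begin{equation}
\kappa(s_{(a,b]}\mid c_{(a,b]})=O(M).\label{restart}
\end{equation}
The symbols outside $(a,b]$ can be described in $\imath(s^T)-\imath(s_{(a,b]})+O(M)$ bits. Therefore, on $\mathcal G$,
\begin{equation}
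\kappa(s_{(a,b]})\ge\imath(s_{(a,b]})-O(M).\label{random}
\end{equation}
From \eqref{restart} and \eqref{random}, $k_b-k_a\ge\imath(s_{(a,b]})-O(M)$. Apply this also to $(0,a]$ and $(b,T]$, and use $Z\le8M$. We obtain $\Delta=O(M)$ such that, for both decoders and all $a\le b$,
\begin{equation}
|k_b-k_a-\imath(s_{(a,b]})|\le\Delta.\label{track}
\end{equation}

The two decoders may have different boundaries $k_t$. We replace them by positions defined without reference to a direction. Let $W=\lceil C_1M\rceil\ge\Delta$ for a large constant $C_1$, and put
\[
G=\left\lceil\frac{W+\Delta}{\lg(1/p_{\max})}\right\rceil,\qquad n=\lfloor T/G\rfloor-3,\qquad u_i=s_{(iG,(i+1)G]}\quad(1\le i\le n+1).
\]
By \eqref{track}, any $G$ consecutive symbols correspond to at least $W$ bits. Let the \emph{window at $k$} consist of the bits $k+1,\dots,k+W$ of $c$. A window $v$ \emph{matches} $u_i$ if $\kappa(v\mid u_i)\le W/2$.

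\begin{lemma}\label{anchor}
If $C_1$ is large enough, the following holds for either decoder. The window at $k_{iG}$ matches $u_i$, and every window that matches $u_i$ overlaps $c_{(iG,(i+1)G]}$.
\end{lemma}
\begin{proof}
The implied constants in this proof do not depend on $C_1$. Let $c'=c_{(iG,(i+1)G]}$. From \eqref{restart}--\eqref{track},
\[
\kappa(c'\mid u_i)=\kappa(c',u_i)-\kappa(u_i)+O(M)\le|c'|-\imath(u_i)+O(M)=O(M).
\]
The window at $k_{iG}$ is a prefix of $c'$, which proves the first assertion.

Suppose that a matching window $v$ is disjoint from $c'$. Describe $c$ by listing its bits outside $v$, then $O(M)$ bits that locate $v$ and $c'$ and recover $u_i$ from $c'$, and then $W/2$ bits that recover $v$ from $u_i$. This gives $\kappa(c)\le|c|-W/2+O(M)$. But on $\mathcal G$ we have $\kappa(c)\ge\kappa(s^T)-O(1)\ge|c|-O(M)$, a contradiction for large $C_1$.
\end{proof}

Let $m_i$ be the least $k$ whose window matches $u_i$, and define
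\[
z_i=m_{i+1}-m_i-\imath(u_i)\qquad(1\le i\le n).
\]
Lemma \ref{anchor} gives $k_{iG}-W<m_i\le k_{iG}$. Hence, for all $1\le a\le b\le n$,
\begin{equation}
\left|\sum_{i=a}^bz_i\right|\le\Delta+W,\qquad \sum_{i=a}^bz_i\equiv-\imath(u_a\cdots u_b)\pmod1.\label{zsum}
\end{equation}

\begin{lemma}\label{info}
For $1\le i<n$, we have $I(z_1,\dots,z_i;\,z_{i+1},\dots,z_n)\le2\rho+O(\log M)$.
\end{lemma}
\begin{proof}
Let $X=c_{(0,iG]}$ for the forward decoder, and $Y=c_{((i+1)G,T]}$ for the backward decoder. Since $\imath(u_i)\ge2\Delta$, \eqref{track} shows that $c=XVY$ with $0\le|V|=O(M)$. The possible values of $X$ form a prefix-free set, and those of $Y$ form a suffix-free set. Thus $H(X)\le\mathrm E|X|$ and $H(Y)\le\mathrm E|Y|$. Also $H(V)\le\mathrm E|V|+O(\log M)$. From $H(c)\le H(X,Y)+H(V)$ and \eqref{cond},
\[
I(X;Y)\le\mathrm E|c|-H(c)+O(\log M)\le2\rho+O(\log M).
\]

By Lemma \ref{anchor}, all windows matching $u_j$ lie inside $c_{((j-1)G,(j+2)G]}$, for either decoder. Hence $X$ determines $u_j$ and $m_j$ for $j\le i-2$. Likewise, $Y$ determines $u_j$ and $|c|-m_j$ for $j\ge i+2$. So $X$ determines $z_j$ for $j\le i-3$, and $Y$ determines $z_j$ for $j\ge i+2$. Each of the at most four remaining $z_j$ is determined by the symbol counts of $u_j$ and an integer of size $O(M)$. Its entropy is $O(\log M)$, and the lemma follows.
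\end{proof}

\subsection{Information needed to keep a sum bounded}
The next two lemmas do not involve codes. In both, $U$ is uniform on $[0,1]$ and independent of everything else, $\eta>0$, and $\gamma_0=10^{-5}$. Following the growth of entropy under addition at a fixed resolution is an idea familiar from work on self-similar measures \cite{Hoch}. Here the summands are dependent, and we charge their dependence to the information between past and future, known as excess entropy \cite{CF}.

\begin{lemma}\label{gain}
Let $\xi,\zeta$ be real random variables with finitely many values, and let $\omega=\xi+\zeta+\eta U$. If no closed interval of length $2\eta$ contains $\xi$ with probability at least $3/4$, then
\[
I(\xi;\zeta)+I(\xi;\omega)+I(\zeta;\omega)\ge\gamma_0.
\]
\end{lemma}
\begin{proof}
Let $a_-$ be the least number with $\Pr\{\xi\le a_-\}\ge1/8$, and $a_+$ the greatest with $\Pr\{\xi\ge a_+\}\ge1/8$. Then $\Pr\{a_-\le\xi\le a_+\}\ge3/4$, so $\lambda=a_+-a_->2\eta$. Define the corresponding interval for $\zeta$. Exchanging the variables if necessary, we may assume that its length is at most $\lambda$.

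With probability at least $1/2$, $\omega$ lies in a fixed interval of length $5\lambda/2$. Since $\omega$ has a density, there is $y$ with $\Pr\{y<\omega<y+\lambda/2\}\ge1/10$. For $b=y-a_--\eta$, we have
\begin{align*}
\{\xi\le a_-,\ \zeta\le b\}&\subset\{\xi\le a_-,\ \omega\le y\},\\
\{\xi\ge a_+,\ \zeta\ge b\}&\subset\{\xi\ge a_+,\ \omega\ge y+\lambda/2\}.
\end{align*}
Let $\tau$ be the larger of the total variation distances of $(\xi,\zeta)$ and $(\xi,\omega)$ from the products of their marginals. The inclusions give
\[
\Pr\{\zeta\le b\}\le\Pr\{\omega\le y\}+16\tau,\qquad \Pr\{\zeta\ge b\}\le\Pr\{\omega\ge y+\lambda/2\}+16\tau.
\]
Adding them, we get $1\le9/10+32\tau$. By Pinsker's inequality, $I(\xi;\zeta)$ or $I(\xi;\omega)$ is at least $2/320^2>\gamma_0$.
\end{proof}

\begin{lemma}\label{scales}
Let $z_1,\dots,z_n$ be real random variables with finitely many values, and let $\Gamma,\Lambda\ge0$ and $0<\beta<1$. Assume that
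\begin{enumerate}[(a)]
\item $I(z_1,\dots,z_i;\,z_{i+1},\dots,z_n)\le\Gamma$ for every $i$;
\item every sum of consecutive terms has absolute value at most $\Lambda$;
\item every sum of at least $\sqrt n$ consecutive terms lies in any given closed interval of length $2\eta$ with probability at most $\beta$.
\end{enumerate}
Then at least one of the following inequalities holds:
\begin{equation}
2\Gamma\ge\frac38\lg\frac1\beta-1,\qquad 4\Gamma+\lg\left(1+\frac{4\Lambda}\eta\right)\ge\frac{\gamma_0}{13}\lg n-1.\label{alt}
\end{equation}
\end{lemma}
\begin{proof}
Assume that the first inequality fails. Concatenate independent copies of $(z_1,\dots,z_n)$ to form a two-sided sequence, and shift it by an independent uniform $\Phi\in\{0,\dots,n-1\}$. All entropies and informations below are conditional on $\Phi$. They are then invariant under translation, and the information across any cut is at most $\Gamma$.

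Let $H_\nu$ be the entropy of $\nu$ consecutive terms, and put
\[
E_\nu=\lim_{k\to\infty}(H_\nu+H_k-H_{\nu+k}),\qquad \delta_\nu=E_{3\nu}-E_\nu.
\]
Thus $E_\nu$ is the information between a block of length $\nu$ and everything on one side of it, whichever side is chosen. It is nondecreasing and lies in $[0,\Gamma]$. Let $P,Q,R$ be consecutive blocks such that $Q$ has length $\nu$ and one of $P,R$ has length at most $2\nu$. The chain rule gives
\begin{equation}
I(P;R\mid Q)\le\delta_\nu.\label{sep}
\end{equation}

Take nine consecutive blocks $F_1,\dots,F_9$ of length $\nu$. Let $\xi$ and $\zeta$ be the sums over $F_4$ and $F_6$. With $h$ denoting differential entropy, define
\[
e(\nu)=h(\xi+\eta U\mid F_3,F_5)-\lg\eta.
\]
For $\nu\le n$, a block meets at most two copies. Hence (b) gives
\begin{equation}
0\le e(\nu)\le\lg(1+4\Lambda/\eta).\label{range}
\end{equation}

We compare $e(3\nu)$ with $e(\nu)$ for $2\sqrt n\le\nu\le n/3$. Put $F=(F_3,F_5,F_7)$ and $\omega=\xi+\zeta+\eta U$. The quantity $e(3\nu)$ concerns the sum over $F_4F_5F_6$, given $F_1F_2F_3$ and $F_7F_8F_9$. Removing $F_1F_2$ and $F_8F_9$ from the condition raises the entropy by at most
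\[
I(F_1F_2;F_4\cdots F_7\mid F_3)+I(F_1\cdots F_6;F_8F_9\mid F_7)\le2\delta_\nu.
\]
Adding $F_5$ to the condition does not raise it. Therefore
\begin{equation}
e(3\nu)+\lg\eta\ge h(\omega\mid F)-2\delta_\nu.\label{s1}
\end{equation}
Next, \eqref{sep} gives $I(F_3F_4;F_6F_7\mid F_5)\le\delta_\nu$. It follows that $I(\xi;\zeta\mid F)\le\delta_\nu$ and
\begin{align}
h(\omega\mid F)-I(\zeta;\omega\mid F)&=h(\xi+\eta U\mid F,\zeta)\nonumber\\
&\ge h(\xi+\eta U\mid F_3,F_5,F_6,F_7)\ge e(\nu)+\lg\eta-\delta_\nu.\label{s2}
\end{align}
The same holds with $\xi$ and $\zeta$ exchanged.

Call a value of $(F,\Phi)$ \emph{concentrated} if some closed interval of length $2\eta$ contains $\xi$ with conditional probability at least $3/4$. Choose one such interval for each concentrated value. Suppose that these values have total probability at least $1/2$. Then $\xi$ lies in the chosen interval with probability at least $3/8$. If $\xi$ and $F$ were independent given $\Phi$, this probability would be at most $\beta$ by (c), since $F_4$ contains at least $\sqrt n$ consecutive terms of one copy. Data processing gives
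\[
\frac38\lg\frac1\beta-1\le I(\xi;F)\le I(F_4;F_3)+I(F_3F_4;F_5F_6F_7)\le2\Gamma,
\]
contrary to our assumption. Hence Lemma \ref{gain} applies conditionally with probability at least $1/2$, and
\[
I(\xi;\omega\mid F)+I(\zeta;\omega\mid F)\ge\frac{\gamma_0}2-\delta_\nu.
\]
Combining this with \eqref{s1} and the two versions of \eqref{s2}, we obtain
\[
e(3\nu)-e(\nu)\ge\frac{\gamma_0}4-4\delta_\nu.
\]
Sum over $\nu=3^k\lceil2\sqrt n\rceil\le n/3$, $k\ge0$. There are at least $\frac12\log_3n-2$ terms, and the $\delta_\nu$ add up to at most $\Gamma$. By \eqref{range} and $8\lg3<13$, the second inequality in \eqref{alt} follows.
\end{proof}

\subsection{Average code length with two decoders}
We now prove Theorem \ref{twodec}. By Lemma \ref{info} and \eqref{zsum}, the variables $z_i$ of Section 5.1 satisfy (a) and (b) with $\Gamma=2\rho+O(\log M)$ and $\Lambda=O(M)$. It remains to verify (c).

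Let $\varepsilon_0=\min\{\gamma_0/26,\,1/(8\mu)\}$ and $Q=\lfloor n^{\varepsilon_0}\rfloor$. Define $\varphi(j)=\sum_sp(s)e^{2\pi\mathrm ij\,\imath(s)}$. For the symbols $s,s'$ in \eqref{dio} and $0<|j|<Q$,
\[
|\varphi(j)|^2\le1-16p(s)p(s')\|j\alpha\|^2\le1-16p(s)p(s')a_0^2\,n^{-1/4}.
\]
Since $n$ is large, $|\varphi(j)|^{\sqrt n}\le1/Q$.

The Fej\'er kernel $\sum_{|j|<Q}(1-|j|/Q)e^{2\pi\mathrm ijx}$ is nonnegative, and is at least $4Q/\pi^2$ when $\|x\|\le1/(2Q)$. Let $u$ consist of at least $\sqrt n$ symbols of the unconditioned source. For any real $y$, the expectation of the kernel at $x=\imath(u)-y$ is at most $3$. Therefore
\[
\Pr\left\{\|\imath(u)-y\|\le\frac1{2Q}\right\}\le\frac{3\pi^2}{4Q}<\frac8Q.
\]
Conditioning on $\mathcal G$ at most doubles this probability. By the congruence in \eqref{zsum}, condition (c) holds with $\eta=1/(2Q)$ and $\beta=16/Q$.

The first inequality in \eqref{alt} now gives $2\Gamma\ge\frac38\varepsilon_0\lg n-O(1)$. The second gives $4\Gamma\ge(\gamma_0/26)\lg n-O(\log M)$. Since $\lg n=\lg T-O(\log M)$, both imply
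\[
\rho\ge\frac{\varepsilon_0}{16}\lg T-O(\log M).
\]
This proves Theorem \ref{twodec}. Taking $\varepsilon=\min\{1/2,\gamma/(2C)\}$ completes the proof of Theorem \ref{main}.\qed

\section{Conclusions}
We constructed a code that can be read and modified at both ends, and whose loss per symbol over the cross entropy, apart from an overhead of seven words, decreases exponentially with the word length. For Diophantine i.i.d.\ sources and the memory range of Theorem \ref{main}, we classified the redundancy of self-delimiting one-pass codes by their directions of encoding and decoding. A second decoding direction costs $\Theta(\log T)$ bits in total. A second encoding direction for the same codeword costs $\Theta(T/M)$ bits.

The constants in our two logarithmic bounds are far apart, and the exact coefficient remains open. Theorem \ref{twodec} also uses the assumption that a decoder finds the end of the codeword by itself. We have not treated decoders that are given the codeword length, sources with memory, or unknown $p$.

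\end{document}
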